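# Logarithmic Memory Suffices for the Conjugate Gradient Rate in Distributed Empirical Risk Minimization with Nonsmooth Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited-memory quasi-Newton methods save communication by storing curvature information, and they are observed to improve as more vectors are stored. We show that logarithmically many vectors already give the full worst-case benefit of curvature, up to logarithmic factors. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the scaled data covariance matrix, let $\mu$ be the quadratic growth constant, and let $N\approx\min_r(r+\sqrt{\lambda_{r+1}/\mu})$, the rate of conjugate gradient (CG) on ridge regression. For every smooth convex loss and every convex regularizer, our algorithm uses $\tilde O(N)$ rounds of communication and $\tilde O(N)$ Euclidean proximal operations. It stores $O(\log N)$ vectors and $\tilde O(N^2)$ scalars. With $m+O(1)$ vectors it takes $\tilde O(N^{1+1/m})$ rounds. For general convex problems, the resulting rate is optimal up to logarithmic factors for every data matrix, even among randomized gradient-based methods with unlimited memory.

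## 1 Introduction

The subject of this work is the regularized empirical risk minimization (ERM) problem

$$\min_{w\in\mathbb R^d}\quad F(w):=f(X^Tw)+g(w).\tag{1}$$

The columns of $X\in\mathbb R^{d\times n}$ are divided among $K$ machines, and $f$ is the sum of their local losses. We assume that $f$ is convex with an $L$-Lipschitz gradient, that $g$ is closed, proper and convex, and that the minimum $F^*$ is attained. The regularizer is accessed only through its values and its Euclidean proximal operator.

The curvature of $\tilde f(w):=f(X^Tw)$ is bounded by a fixed matrix:

$$\tilde f(w+h)\le\tilde f(w)+\nabla\tilde f(w)^Th+\tfrac12\|h\|_A^2,\qquad A:=LXX^T.\tag{2}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, with $\lambda_i=0$ for $i>d$. For most of the discussion we assume quadratic growth:

$$F(w)-F^*\ge\tfrac\mu2\operatorname{dist}(w,\arg\min F)^2\quad\text{for all }w.\tag{3}$$

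Lee, Lim, and Wright [13] proposed a distributed proximal LBFGS method for (1), expecting curvature information to reduce communication substantially. Their experiments support this, and they report that a larger memory gives faster convergence. Their bound on the number of rounds, however, is at least proportional to $\lambda_1/\mu$. Accelerated proximal gradient [17] depends on $\sqrt{\lambda_1/\mu}$. Neither bound benefits when only a few eigenvalues are large.

Ridge regression indicates what one can hope for. Define

$$N(\mu):=\min\{k\ge1:\lambda_{k+1}\le\mu k^2\}.\tag{4}$$

This is within a constant factor of $1+\min_{r\ge0}(r+\sqrt{\lambda_{r+1}/\mu})$. CG solves ridge regression in $O(N(\mu)\log(1/\epsilon))$ rounds [1]. It removes the effect of $r$ large eigenvalues at an *additive* cost of $r$, while storing only a few vectors.

The short recurrence behind this property requires a linear gradient map. It is lost when the loss is not quadratic or the regularizer is nonsmooth. The usual remedies either store $r$ vectors or pay for $r$ matrix products at every iteration. This leads to a basic question about limited-memory methods: must a method store about $r$ vectors to remove $r$ eigenvalues at additive cost?

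We show that it need not. Our algorithm solves (1) in $\tilde O(N(\mu))$ rounds while storing $O(\log N(\mu))$ vectors and $\tilde O(N(\mu)^2)$ scalars. The loss need not have a continuous Hessian or any positive curvature, and $g$ need not be separable.

For example, an average of $1$-smooth losses over instances of norm at most one has $\operatorname{tr}A\le1$, and hence $N(\mu)\le\lceil\mu^{-1/3}\rceil$. The algorithm then takes $\tilde O(\mu^{-1/3})$ rounds and stores $\tilde O(d+\mu^{-2/3})$ numbers, whatever the regularizer. We know of no earlier method attaining the rate (4) with polylogarithmically many vectors, even for a quadratic loss with a general regularizer.

The algorithm rests on two observations.

- A cutting-plane method can be run on short sketches of its cuts. Its center cannot be formed in $\mathbb R^d$, because that would require all past cuts. However, the path of centers has bounded 2-variation, and a few running sums track it well enough.
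- A proximal step in a low-rank metric is too expensive when the metric is not stored. We replace it by a smoothed inner approximation of $g$. A single Euclidean proximal step then either decreases the model objective by a fixed amount or supplies a valid cut.

Our result concerns complexity. We work in exact arithmetic, as in the classical theory of CG, and assume that certain small convex programs are solved exactly. The constants are too large for direct use, and we report no experiments.

Section 2 describes the algorithm, and Section 3 states its guarantees and a lower bound. Section 4 reviews related works, and Section 5 concludes. All proofs are in Appendix A.

### Notation

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|h\|_H^2:=h^THh$.
- Points of $\mathbb R^r\times\mathbb R^d$ are written $x=(x_u,x_v)$, with partial gradients $\nabla_u$ and $\nabla_v$.
- $\tilde O$ hides fixed powers of $\log(4\kappa d/p)$ and $\log(2E_0/\epsilon)$, whose arguments are defined next.

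## 2 Algorithm

The inputs are:

- the constant $\mu$, an integer $N$ with $N(\mu)\le N\le d$, and a bound $\kappa\ge\max\{N^2,\lambda_1/\mu\}$;
- a memory parameter $m$ with $1\le m\le\lceil\log_2(2N)\rceil$;
- a point $w^0$, a finite bound $E_0\ge F(w^0)-F^*$, an accuracy $0<\epsilon\le E_0/2$, and a failure probability $p\in(0,1)$.

The method runs $S:=\lceil\log_2(E_0/\epsilon)\rceil$ stages, each of which halves the bound on the objective error. We use the parameters

$$\begin{gathered}
\ell:=\ln(2000\sqrt\kappa),\quad\delta:=e^{-\ell},\quad\gamma:=\frac1{4\sqrt N},\quad\sigma:=\frac1{12\sqrt{N\ell}},\\
B:=\lceil(4000N\ell)^{1/m}\rceil,\quad T:=864Bm^2N,\quad\tau:=\frac{10^{-4}}{T\ln(T\sqrt\kappa)},\\
J:=\lceil25/\tau\rceil,\quad s:=16J+\lceil32\ln(4S/p)\rceil,\quad q:=\lceil3\log_2(4d/p)\rceil.
\end{gathered}\tag{5}$$

They satisfy $\tau\le10^{-8}/N$ and $J=O(m^2N^{1+1/m}\ell^2)$.

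### 2.1 Communication and Memory Cost

We use the allreduce model, as in [13]. A gradient of $\tilde f$ takes one round of $O(d)$ communication. So does a product $Av=L\sum_kX_kX_k^Tv$, where $X_k$ is the block of data on machine $k$. Values and directional derivatives of $\tilde f$ take $O(1)$ communication.

Memory means what a machine holds in addition to its data and the workspace needed to evaluate its loss and the proximal operator. Vectors of length $d$ are only combined linearly, used in inner products and matrix products, or passed to the oracles for $\tilde f$ and $g$. No coordinates are packed into scalars.

The method also uses Gaussian matrices. Their entries come from a shared read-only random source and are not counted as memory. Proposition 3.7 replaces this source by stored seeds, at the price of more scalars.

### 2.2 Representing the Directions of High Curvature

Let $\Xi\in\mathbb R^{d\times N}$ have independent standard Gaussian entries. We compute $\Xi^TA^{2q}\Xi$ one column at a time, which takes $2qN$ rounds. From it we obtain an $N\times r$ matrix $Z$, with $r\le N$, such that the columns of

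$$W:=A^q\Xi Z$$

form an orthonormal basis of the range of $A^q\Xi$. Only $Z$ is stored. A product with $W$ or $W^T$ takes $q$ rounds.

### 2.3 The Problem Solved in One Stage

Suppose that a stage starts at $w^0$ with $F(w^0)-F^*\le E$. Put $R:=\sqrt{2E/\mu}$ and

$$\begin{aligned}
\hat f(w)&:=\big[\tilde f(w^0+Rw)-\tilde f(w^0)-R\nabla\tilde f(w^0)^Tw\big]/E,\\
\hat g(w)&:=\big[g(w^0+Rw)-g(w^0)+R\nabla\tilde f(w^0)^Tw\big]/E.
\end{aligned}\tag{6}$$

By (3), the function $\hat F:=\hat f+\hat g$ has a minimizer $w^*$ such that

$$\hat f(0)=\hat g(0)=0,\qquad\nabla\hat f(0)=0,\qquad\hat F^*\ge-1,\qquad\|w^*\|\le1.\tag{7}$$

We give the directions of high curvature their own variable $u\in\mathbb R^r$:

$$\phi(u,v):=\hat f\big(Wu+(I-WW^T)v\big),\qquad\iota w:=(W^Tw,w).\tag{8}$$

Then $\phi(\iota w)=\hat f(w)$. We measure these variables in the norm

$$\|(u,v)\|_H^2:=16\kappa\|u\|^2+16N^2\|v\|^2.$$

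Each stage draws a fresh sketching matrix $\Pi\in\mathbb R^{s\times d}$ with independent $\mathcal N(0,1/s)$ entries.

### 2.4 Constructing a Model of $g$

Let $P$ be a finite, strictly feasible list of inequalities $a_j^T\zeta\le b_j$ in $\mathbb R^k$, with all $a_j\ne0$. For $\theta>0$ and $c\in\mathbb R^k$, define

$$\begin{aligned}
\Phi_\theta(P,c):=\min_{\zeta,\ \Sigma\succ0}\quad&\tfrac12\|\zeta\|^2-c^T\zeta+\tfrac\theta2(\operatorname{tr}\Sigma-\ln\det\Sigma-k)\\
\text{subject to}\quad&a_j^T\zeta+\sqrt\theta\,\|\Sigma^{1/2}a_j\|\le b_j\quad\text{for all }j.
\end{aligned}\tag{9}$$

In the variables $(\zeta,\Sigma^{1/2})$ this is a strongly convex program. We call its optimal $\zeta$ the *center*. The term involving $\Sigma$ is nonnegative.

We represent a point $x$ by the short vector

$$c(x):=\big(10,\ 40\sqrt\kappa\,x_u,\ 80N\,\Pi x_v\big)\in\mathbb R\times\mathbb R^r\times\mathbb R^s.\tag{10}$$

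A proximal step produces a point $w$ and a displacement $\Delta$. With them we associate the inequality

$$c(\iota w)^T\zeta\le\hat g(w)+\tfrac N2\|\Delta\|^2+\tfrac1{20}.\tag{11}$$

The method keeps a list $P$ of such inequalities, starting with the one for $w=\Delta=0$. This list is always strictly feasible, since every normal has first coordinate $10$. The model of the regularizer and the model objective are

$$\Psi(x):=-\Phi_\tau(P,c(x)),\qquad U(x):=\phi(x)+\Psi(x).\tag{12}$$

### 2.5 Locating the Solution with $m$ Vectors

Algorithm 1 proposes a point $z$ and receives a cut normal $(a,b)\in\mathbb R^r\times\mathbb R^d$. It runs a cutting-plane method on the sketches $(a,\Pi b)$, and it follows the center of that method with $m$ running sums that are cleared at different frequencies.

> **Algorithm 1: Limited-memory locator**
>
> Keep a list $Q$ of inequalities in $\mathbb R^r\times\mathbb R^s$, initially empty, and vectors $h_0,\dots,h_{m-1}\in\mathbb R^d$, initially zero. Let $(\bar u,\tilde v)$ be the center for $\Phi_{\sigma^2}(Q,0)$. The proposal is $z:=(\bar u,\sum_lh_l)$.
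>
> On input $(a,b)$:
>
> 1. **Correction.** If $b^Tz_v-(\Pi b)^T\tilde v>\gamma\|b\|/2$, set $h_l\leftarrow h_l-\frac{\gamma}{2m}\,b/\|b\|$ for every $l$. Halt if this is the $T$th correction.
> 2. **Cut.** Otherwise, halt if $(a,\Pi b)=0$. If not, append $a^T(u-\bar u)+(\Pi b)^T(v-\tilde v)\le0$ to $Q$ and recompute the center. Halt if $\Phi_{\sigma^2}(Q,0)>3$. Set $h_l\leftarrow0$ for every $l$ such that $B^l$ divides $|Q|$.

Each cut passes through a strictly feasible point, so $Q$ remains strictly feasible.

### 2.6 Line Search and Main Iteration

Given the current point $x$ and the proposal $z$, we find $y$ on the segment $[x,z]$ with

$$U(y)\le U(x)+\tau/20,\qquad\nabla U(y)^T(z-y)\ge0.\tag{13}$$

Let $\psi(\alpha):=U(x+\alpha(z-x))$. We take $y=x$ if $\psi'(0)\ge0$, and otherwise $y=z$ if $\psi'(1)\le0$. In the remaining case we bisect on the sign of $\psi'$ until the right endpoint satisfies (13).

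Let $\zeta=(\zeta_0,\zeta_u,\zeta_v)$ be the center for $\Phi_\tau(P,c(y))$, and put $\nu:=40\sqrt\kappa\,\zeta_u$. The proximal step is

$$w:=\arg\min_{w'}\ \hat g(w')+(\nabla_v\phi(y)-W\nu)^Tw'+\tfrac N2\|w'-z_v\|^2,\qquad\Delta:=w-z_v.\tag{14}$$

At the end of the stage, let $w_j$ be the points whose inequalities are in $P$, and put $c_j:=c(\iota w_j)$. We solve

$$\min_{\pi\ge0}\ \sum_j\pi_j\hat g(w_j)+\tfrac12\Big\|c(x)-\sum_j\pi_jc_j\Big\|^2\tag{15}$$

and set $w^+:=\sum_j\pi_jw_j/\max\{1,\sum_j\pi_j\}$. The vectors $w_j$ were not kept, so we regenerate them by running the stage once more.

> **Algorithm 2: One stage of the method**
>
> 1. Initialize $P$, Algorithm 1, and $x\leftarrow0$.
> 2. Repeat at most $J$ times, stopping when Algorithm 1 halts. Obtain $z$ from Algorithm 1, compute $y$ by (13), and compute $\zeta,w,\Delta$ as in (14). Then take the first applicable step:
>    - **Model step.** If $\zeta$ violates (11), append (11) to $P$ and set $x\leftarrow y$.
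>    - **Descent step.** If $\nabla_vU(y)^T\Delta<-\frac{\sqrt N}4\|\Delta\|$, set $x\leftarrow y+10^{-5}N^{-3/2}(0,\Delta/\|\Delta\|)$.
>    - **Locator step.** Set $x\leftarrow y$ if $U(y)<U(x)$. Pass $(\nabla_uU(y),-N\Delta)$ to Algorithm 1.
> 3. Solve (15). Repeat lines 1–2 with the same $\Pi$, accumulating $\sum_j\pi_jw_j$.
> 4. Return $w^0+Rw^+$ and the error bound $E/2$.

### 2.7 Cost Analysis

An iteration requires one gradient, $O(1)$ products with $W$ or $W^T$, one proximal operation, and one line search. It therefore takes $O(q)$ rounds of $O(d)$ communication. Line search trials communicate only scalars.

The vector $\nabla_vU(y)=\nabla_v\phi(y)+80N\Pi^T\zeta_v$ is never formed. Its inner product with a vector $v$ is computed from $\Pi v$. In particular, the method never multiplies by $\Pi^T$.

Each machine stores $m+O(1)$ vectors of length $d$. The matrix $Z$, the lists $P$ and $Q$, and the variables of (9) and (15) occupy $O(s^2)$ scalars. These programs are solved locally.

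## 3 Communication Complexity

We begin with the properties needed from the random matrices. For a given stage, let $V$ be the span of all displacements $\Delta$ generated in that stage, and put $\mathcal Z:=\mathbb R^r\times V$. All points $x,y,z,\iota w$ in Algorithm 2 belong to $\mathcal Z$.

**Lemma 3.1.** *The following claims hold.*

1. *With probability at least $1-p/2$, in every stage and for all $x,x'$,*
$$\phi(x')\le\phi(x)+\nabla\phi(x)^T(x'-x)+\tfrac12\|x'-x\|_H^2.\tag{16}$$
2. *In each stage, with probability at least $1-p/(2S)$,*
$$\tfrac12\|v\|\le\|\Pi v\|\le\tfrac32\|v\|\quad\text{for all }v\in V.\tag{17}$$

The second claim holds even though $V$ depends on $\Pi$. The next lemma describes the centers.

**Lemma 3.2.** *Let $\zeta$ be the center for $\Phi_\theta(P,c)$. Let $P'$ be a strictly feasible extension of $P$, with center $\zeta'$.*

1. *The function $-\Phi_\theta(P,\cdot)$ is convex with a $1$-Lipschitz gradient, and its gradient at $c$ is $\zeta$.*
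2. *$\Phi_\theta(P',c)\ge\Phi_\theta(P,c)+\frac12\|\zeta'-\zeta\|^2$.*
3. *If some inequality $a^T\xi\le b$ in $P'$ has $a^T\zeta\ge b$, then $\Phi_\theta(P',c)\ge\Phi_\theta(P,c)+\theta/9$.*

We can now state what the locator guarantees.

**Lemma 3.3.** *Algorithm 1 halts after at most $1/\tau$ inputs, and its proposals satisfy $\|z_u\|\le\sqrt6$ and $\|z_v\|\le T$. Suppose that (17) holds and that $\|u^*\|,\|v^*\|\le1$. If Algorithm 1 halts, then at least one of its inputs, together with the proposal at that time, fails to satisfy*

$$a^T(u^*-z_u)+b^T(v^*-z_v)<-\delta\|a\|-\gamma\|b\|.\tag{18}$$

The model objective is smooth and bounded below, and a small model value yields a good solution.

**Lemma 3.4.** *Assume (16) and (17). The following hold throughout the stage for $x,x'\in\mathcal Z$.*

1. *$U$ is convex, and $U(x')\le U(x)+\nabla U(x)^T(x'-x)+\frac{901}2\|x'-x\|_H^2$.*
2. *$U(x)\ge-1.1$.*
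3. *If $U(x)\le1/2$, then $\|\nabla\phi(x)\|_{H^{-1}}\le4$, and the point obtained from (15) satisfies $\hat F(w^+)\le U(x)+1/7$.*

Together these results show that a stage halves the error bound.

**Lemma 3.5.** *Assume (16) and (17). Every line search takes $O(\ell)$ trials, and Algorithm 2 produces $w^+$ with $\hat F(w^+)\le\hat F^*+1/2$.*

Our main result follows.

**Theorem 3.6.** *Apply $S$ stages of Algorithm 2 to (1), with the inputs described in Section 2.*

- *Suppose that (3) holds. With probability at least $1-p$, the output satisfies $F(w)-F^*\le\epsilon$, and the method uses*
$$O\!\left(m^2N^{1+1/m}\,\ell^2\,\log\frac{4d}p\,\log\frac{E_0}\epsilon\right)$$
*rounds of $O(d)$ communication. It uses $\tilde O(N^{1+1/m})$ proximal operations and rounds of scalar communication. It stores $m+O(1)$ vectors of length $d$ and $\tilde O(N^{2+2/m})$ scalars.*

- *In particular, $m=\lceil\log_2(2N)\rceil$ gives $\tilde O(N)$ rounds and proximal operations, with $O(\log2N)$ vectors and $\tilde O(N^2)$ scalars.*

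- *Without (3), suppose that some minimizer lies within distance $R_0$ of $w^0$. The same conclusions hold with $\mu:=\epsilon/R_0^2$, if the method is run to accuracy $\epsilon/2$ with regularizer $g+\frac\mu2\|\cdot-w^0\|^2$.*

The variant of strong convexity assumed in [13] implies (3). Thus, for convex losses, the theorem covers both the linear and the sublinear case of that work.

The read-only random source can be removed.

**Proposition 3.7.** *For $m=\lceil\log_2(2N)\rceil$, there is a variant that stores all of its random bits. It has the same guarantees, with $N$ replaced by $O(N+\log(2/p))$ and with $\tilde O(N^4)$ scalars.*

Finally, more memory cannot improve the convex-case rate by more than logarithmic factors.

**Proposition 3.8.** *Fix any $X$ and any $L,R_0,\epsilon>0$, and let $g=0$. Consider a randomized method with unlimited memory that knows these data and makes at most $M$ queries to $(\tilde f,\nabla\tilde f)$. Suppose that it returns an $\epsilon$-accurate point with probability at least $2/3$ for every convex $f$ with an $L$-Lipschitz gradient such that $F$ has a minimizer of norm at most $R_0$. Then*

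$$M\ge N(\epsilon/R_0^2)/180-2.$$

This bound applies to methods that, like ours, see the loss only through its aggregated values and gradients. It does not cover protocols that transmit the local loss functions or exploit their separability.

## 4 Related Works

The proximal LBFGS method of Lee, Lim, and Wright [13] stores $2m$ vectors and solves a variable-metric subproblem by repeated Euclidean proximal steps. We adopt its problem setting and its distinction between vector and scalar communication. Our algorithm is different, and our bounds do not apply to LBFGS itself.

For unconstrained quadratics, the rate (4) follows from the classical analysis of CG [1]. Liu et al. [14] obtain this rate by extracting the leading eigendirections, and they prove related lower bounds. Their extension to nonquadratic functions requires a Lipschitz Hessian and depends polynomially on its constant. Doikov and Rodomanov [7] treat nonquadratic composite problems with the same access to a curvature matrix that we use. Their polynomial preconditioners remove $r$ eigenvalues without storing eigenvectors, but each application costs $r$ matrix products, so the two terms in the rate multiply. Nesting a cutting-plane method and an accelerated method [9] also gives a product. Kelner et al. [12] obtain low-memory methods for objectives whose different scales do not interact.

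Bubeck and Lee [3] combine volumetric centers with gradient and quasi-Newton steps. They store all past gradients and raise the question of how many should be kept. Theorem 3.6 gives a worst-case answer for (1). Memory lower bounds for nonsmooth convex optimization [15, 16] concern the regime in which the optimal number of queries is of order $d$. There our $N^2$ scalars already amount to quadratic memory, so the savings we obtain are for $N\ll d$.

Several of our tools come from earlier work. Program (9) is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan, and Erlikh [19], and Lemma 3.2(3) adapts its volume argument. The program also resembles confidence-weighted learning [8]. Running learners on nested time intervals is standard in online learning [5], and summing such learners appears in [21]. The construction of $W$ is randomized subspace iteration [11]. Step (14) follows Tseng's form of acceleration [20], and acceleration by line search goes back to Nemirovski (see [18]). Proposition 3.8 combines sign guessing [2] with local smoothing [10]. The new steps are the tracking of a sketched cutting-plane center in Lemma 3.3, and the use of cuts in the model of $g$ as descent steps in Lemmas 3.4 and 3.5.

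## 5 Conclusions

We have shown that the spectral rate of CG, together with storage of only a few vectors, extends up to logarithmic factors to all smooth convex losses and all convex regularizers. The additional cost is a set of scalars whose number depends only polylogarithmically on the dimension.

Three questions remain open. The first is whether a constant number of vectors suffices for $\tilde O(N)$ rounds. The second is whether products with $XX^T$ can be avoided. The third is whether the running sums of Algorithm 1 can be used in a numerically stable and practical method.

## References

1. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
2. G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory* 63, 2017.
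3. S. Bubeck and Y. T. Lee. Black-box optimization with a politician. *ICML*, 2016.
4. K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
5. A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
6. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
7. N. Doikov and A. Rodomanov. Polynomial preconditioning for gradient methods. *ICML*, 2023.
8. M. Dredze, K. Crammer, and F. Pereira. Confidence-weighted linear classification. *ICML*, 2008.
9. E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Autom. Remote Control* 82, 2021.
10. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
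11. N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
12. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.
13. C.-p. Lee, C. H. Lim, and S. J. Wright. A distributed quasi-Newton algorithm for empirical risk minimization with nonsmooth regularization. *KDD*, 2018.
14. Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
15. A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
16. M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
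17. Yu. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.* 140, 2013.
18. Yu. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.* 36, 2021.
19. S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.* 37, 1988.
20. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Technical report, 2008.
21. Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

## A Proofs

We use the following computation twice. If $\Sigma^{1/2}$ acts as multiplication by $\beta\in(0,1]$ on a subspace $\mathcal S\subseteq\mathbb R^k$ and as the identity on $\mathcal S^\perp$, then

$$\tfrac12(\operatorname{tr}\Sigma-\ln\det\Sigma-k)\le\dim(\mathcal S)\ln(1/\beta).\tag{19}$$

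### Proof of Lemma 3.1

**(1)** Put $\lambda:=\mu N^2\ge\lambda_{N+1}$. Work in an eigenbasis of $A$, and use subscripts $1$ and $2$ for the first $N$ coordinates and the rest.

Each row of $\Xi_1^{-1}$ has norm distributed as the reciprocal of the absolute value of a standard Gaussian. Hence $\Pr(\|\Xi_1^{-1}\|>t)\le N^{3/2}/t$. Markov's inequality gives $\Pr(\|\Xi_2\|>t)\le d/t$. So, with probability at least $1-p/2$,

$$\|\Xi_1^{-1}\|\,\|\Xi_2\|\le16d^{5/2}/p^2\le2^q.$$

If $W^Tv=0$, then $\Xi_1^TA_1^qv_1=-\Xi_2^TA_2^qv_2$, and therefore $\|A_1^qv_1\|\le(2\lambda)^q\|v\|$. An eigenvalue $\lambda_i>2\lambda$ has $i\le N$ and satisfies $\lambda_i\le(2\lambda)^{1-2q}\lambda_i^{2q}$. Thus

$$\|v\|_A^2\le2\lambda\|v\|^2+(2\lambda)^{1-2q}\|A_1^qv_1\|^2\le4\lambda\|v\|^2.$$

The function $\hat f$ satisfies (2) with the matrix $2A/\mu$. For all $(u,v)$,

$$\tfrac2\mu\|Wu+(I-WW^T)v\|_A^2\le\tfrac2\mu\big(2\lambda_1\|u\|^2+8\lambda\|v\|^2\big)\le\|(u,v)\|_H^2.$$

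This proves (16).

**(2)** Condition on everything that precedes the stage. Apply Gram–Schmidt to its displacements $\Delta_1,\Delta_2,\dots$ to obtain orthonormal vectors $e_1,\dots,e_{J'}$, where $J':=\min\{J,d\}$. If $\Delta_j$ gives no new direction, or the stage has ended, choose $e_j$ by a fixed rule. The span of these vectors contains $V$.

Before forming $\Delta_j$, the method has multiplied $\Pi$ only by linear combinations of earlier displacements. Hence $e_j$ is a function of $\Pi e_1,\dots,\Pi e_{j-1}$. By induction and rotational invariance, conditioning on these products does not change the distribution of $\Pi$ on the orthogonal complement of $e_1,\dots,e_{j-1}$. So $\sqrt s\,[\Pi e_1,\dots,\Pi e_{J'}]$ is a standard Gaussian matrix.

The singular values of such a matrix lie in $[\sqrt s-\sqrt{J'}-t,\ \sqrt s+\sqrt{J'}+t]$ with probability at least $1-2e^{-t^2/2}$ [6, Theorem II.13]. Taking $t=\sqrt s/4$ and using (5) gives (17). ∎

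### Proof of Lemma 3.2

By strong convexity, any feasible pair $(\xi,\Sigma)$ for $P$ has objective value at least $\Phi_\theta(P,c)+\frac12\|\xi-\zeta\|^2$. This gives claim 2.

Replacing $c$ by $c'$ adds $-(c'-c)^T\xi$ to the objective. Minimizing the resulting lower bound over $\xi$, and also testing the old optimizer, gives

$$0\le-\Phi_\theta(P,c')+\Phi_\theta(P,c)-\zeta^T(c'-c)\le\tfrac12\|c'-c\|^2.$$

This proves claim 1.

For claim 3, rescale so that $\theta=1$. Let $(\zeta,\Sigma)$ and $(\zeta',\Sigma')$ be the two optimizers, with values $\Phi$ and $\Phi'$. Write $\Sigma=YY^T$ and $\Sigma'=YD^2Y^T$, with $D$ positive and diagonal. Put

$$\bar\zeta:=\tfrac12(\zeta+\zeta'),\qquad e:=\tfrac12(\zeta'-\zeta),\qquad\Gamma:=YDY^T,$$

$$\Sigma_1:=\Gamma+ee^T,\qquad\Sigma_2:=\tfrac14Y(I+D)^2Y^T=\Gamma+\tfrac14Y(I-D)^2Y^T.$$

Both pairs $(\bar\zeta,\Sigma_i)$ are feasible for $P$. To see this, take an inequality of $P$ with normal $a_j$. Its slacks at $\zeta$ and $\zeta'$ satisfy $t\ge\|Y^Ta_j\|$ and $t'\ge\|DY^Ta_j\|$, and its slack at $\bar\zeta$ is $(t+t')/2$. The Cauchy–Schwarz and triangle inequalities give

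$$a_j^T\Sigma_1a_j\le tt'+\tfrac14(t-t')^2=\tfrac14(t+t')^2,\qquad a_j^T\Sigma_2a_j\le\tfrac14(t+t')^2.$$

Next, $\Gamma\preceq\Sigma_2\preceq(\Sigma+\Sigma')/2$ and $\|\bar\zeta\|^2+\|e\|^2=(\|\zeta\|^2+\|\zeta'\|^2)/2$. So $\|\bar\zeta\|^2+\operatorname{tr}\Sigma_i$ is at most the average of the corresponding quantities at the two optimizers. Also $\det\Gamma=\sqrt{\det\Sigma\det\Sigma'}$. Optimality of $\Phi$ now gives

$$\Phi\le\tfrac12(\Phi+\Phi')-\tfrac12\ln(\det\Sigma_i/\det\Gamma).$$

Since $\Sigma_i\succeq\Gamma$, it follows that

$$\Phi'-\Phi\ge\ln\frac{\det\Sigma_i}{\det\Gamma}\ge\ln\frac{a^T\Sigma_ia}{a^T\Gamma a},\qquad i=1,2.$$

Let $\alpha:=\|Y^Ta\|$ and $\alpha':=\|DY^Ta\|$. Then $a^T\Gamma a\le\alpha\alpha'$. From $a^T\zeta'+\alpha'\le b\le a^T\zeta$ we get $|a^Te|\ge\alpha'/2$. The two ratios are therefore at least

$$1+\frac{\alpha'}{4\alpha}\qquad\text{and}\qquad1+\frac{(\alpha-\alpha')^2}{4\alpha\alpha'}.$$

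The first is at least $9/8$ when $\alpha\le2\alpha'$, and the second is at least $9/8$ otherwise. Finally, $\ln(9/8)>1/9$. ∎

### Proof of Lemma 3.3

Let $\Phi_i$ and $(\bar u_i,\tilde v_i)$ be the value and center after $i$ cuts, so that $\Phi_0=0$ and $\tilde v_0=0$. By Lemma 3.2(3), $\Phi_i\ge i\sigma^2/9$. Before halting we therefore have $i\le3888N\ell<B^m$. The number of inputs is at most $T+3888N\ell+1\le1/\tau$. Moreover, $\|z_u\|^2\le2\Phi_i\le6$ and $\|z_v\|\le\gamma T/2\le T$.

Now suppose that every input satisfies (18). We show that no halting condition can occur. By (18), $(a,b)\ne0$, so (17) gives $(a,\Pi b)\ne0$.

**The value stays below 3.** By (17), there is $\tilde v^*\in\mathbb R^s$ with $\|\tilde v^*\|\le2$ and $(\Pi b)^T\tilde v^*=b^Tv^*$ for all $b\in V$. When an input produces a cut, (18) and the failure of the correction test give

$$a^T(u^*-\bar u)+(\Pi b)^T(\tilde v^*-\tilde v)<-\delta\|a\|-\tfrac\gamma2\|b\|.$$

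Take $\Sigma^{1/2}=\operatorname{diag}(\delta I_r,I_s)$. Since $\sigma\le\gamma/3$,

$$\sigma\|\Sigma^{1/2}(a,\Pi b)\|\le\tfrac\delta2\|a\|+\tfrac\gamma2\|b\|.\tag{20}$$

So $((u^*,\tilde v^*),\Sigma)$ is feasible in (9). By (19), $\Phi_i\le5/2+\sigma^2r\ell<3$.

**There are fewer than $T$ corrections.** Let $\bar v_i$ be the orthogonal projection of $\Pi^T\tilde v_i$ onto $V$. Then $b^T\bar v_i=(\Pi b)^T\tilde v_i$ for $b\in V$. By (17) and Lemma 3.2(2),

$$\|\bar v_j-\bar v_i\|^2\le\tfrac92(\Phi_j-\Phi_i)\qquad(i\le j).\tag{21}$$

Write $[i]_l$ for $i$ rounded down to a multiple of $B^l$. Since $[i]_0=i$ and $[i]_m=0$,

$$\bar v_i=\sum_{l=0}^{m-1}\big(\bar v_{[i]_l}-\bar v_{[i]_{l+1}}\big).\tag{22}$$

A *block of level $l$* is a maximal time interval during which $[|Q|]_l$ is constant. On such a block $I$, the $l$th term of (22) is a fixed vector $d_I$. Apply (21) to each block of level $l$. Each increment $\Phi_{i+1}-\Phi_i$ is counted at most $B$ times, so

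$$\sum_{I\text{ of level }l}\|d_I\|^2\le\tfrac{27}2B.$$

Put $\eta:=\gamma/(2m)$ and $\hat b:=b/\|b\|$. At a correction,

$$\hat b^T(h_l-d_I)=\frac{\|h_l-d_I\|^2-\|h_l-\eta\hat b-d_I\|^2}{2\eta}+\frac\eta2.$$

The vector $h_l$ is zero at the start of each block of level $l$. Sum this identity over the corrections in each block, and then over all blocks and levels. If there are $k\ge1$ corrections in total, the correction test and (22) give

$$\frac{k\gamma}2<\sum_{\text{corrections}}\hat b^T(z_v-\bar v_{|Q|})\le m\Big(\frac{27B}{4\eta}+\frac{k\eta}2\Big)=\frac{27Bm^2}{2\gamma}+\frac{k\gamma}4.$$

Hence $k<54Bm^2/\gamma^2=T$. ∎

### Proof of Lemma 3.4

Let $Cx:=c(x)-c(0)$ be the linear part of $c$. By (17),

$$10\|x\|_H\le\|Cx\|\le30\|x\|_H\qquad(x\in\mathcal Z).\tag{23}$$

Claim 1 follows from (16), (23), and Lemma 3.2(1).

**A lower bound on $\Psi$.** We show that any $\zeta$ with $c_j^T\zeta\le\hat g(w_j)$ for all $j$ satisfies

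$$\Psi(x)\ge c(x)^T\zeta-\tfrac12\|\zeta\|^2-\tfrac1{20}.\tag{24}$$

Let $V_0$ be the span of the vectors $b$ used in corrections, and put $\mathcal S:=\mathbb R\times\mathbb R^r\times\Pi V_0$. Then $\dim\mathcal S\le1+N+T\le2T$. By (14), each point of the list can be written as $w_j=v_j+\Delta_j$, where $v_j\in V_0$ and $\|v_j\|\le T$. Thus

$$c_j=c(\iota v_j)+C(W^T\Delta_j,0)+C(0,\Delta_j).$$

The first two terms lie in $\mathcal S$. The three terms have norms at most $161T\sqrt\kappa$, $40\sqrt\kappa\|\Delta_j\|$, and $120N\|\Delta_j\|$, respectively.

Choose $\Sigma$ as in (19), with $\beta=1/(T\sqrt\kappa)$. Since $\tau\le10^{-8}/N$,

$$\sqrt\tau\,\|\Sigma^{1/2}c_j\|\le\sqrt\tau\,(161+121N\|\Delta_j\|)\le\tfrac1{20}+\tfrac N2\|\Delta_j\|^2.$$

Hence $(\zeta,\Sigma)$ is feasible in (9) for the list $P$. Its $\Sigma$-term is at most $2\tau T\ln(T\sqrt\kappa)<1/20$. This proves (24).

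**Claim 2.** Put $x^*:=\iota w^*$ and $\omega(x):=\hat g(w^*)-\nabla\phi(x^*)^T(x-x^*)$. Optimality of $w^*$ gives $\omega(\iota w)\le\hat g(w)$ for all $w$. Convexity and (16) give the standard inequality

$$\phi(x)+\omega(x)\ge\hat F^*+\tfrac12\|\nabla\phi(x)-\nabla\phi(x^*)\|_{H^{-1}}^2.\tag{25}$$

Taking $x=0$ and using (7), we obtain $-1\le\omega(0)\le0$ and $\|\nabla\phi(x^*)\|_{H^{-1}}^2\le2$.

By (23), there is a vector $\zeta^*$ with $c(x)^T\zeta^*=\omega(x)$ on $\mathcal Z$ and $\|\zeta^*\|^2\le(1+2)/100$. It satisfies $c_j^T\zeta^*\le\hat g(w_j)$ for all $j$. Combining (24) and (25) gives

$$U(x)\ge-1.1+\tfrac12\|\nabla\phi(x)-\nabla\phi(x^*)\|_{H^{-1}}^2.$$

This proves claim 2. If $U(x)\le1/2$, it also gives $\|\nabla\phi(x)\|_{H^{-1}}\le2+\sqrt2<4$.

**Claim 3.** By quadratic programming duality, the value of (15) equals

$$\max\{c(x)^T\zeta-\tfrac12\|\zeta\|^2:\ c_j^T\zeta\le\hat g(w_j)\text{ for all }j\}.$$

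By (24), this is at most $\Psi(x)+1/20$. Put $t:=\sum_j\pi_j$, $\bar w:=\sum_j\pi_jw_j$, and $\rho:=\|x-\iota\bar w\|_H$. Then (10) and (23) give

$$\sum_j\pi_j\hat g(w_j)+50(t-1)^2+50\rho^2\le\Psi(x)+\tfrac1{20}.$$

By (16), $\hat f(\bar w)\le\phi(x)+4\rho+\rho^2/2$. Since $4\rho-\frac{99}2\rho^2\le\frac8{99}$,

$$\hat f(\bar w)+\sum_j\pi_j\hat g(w_j)+50(t-1)^2\le\bar U:=U(x)+\tfrac1{20}+\tfrac8{99}.$$

If $t\le1$, convexity and $\hat g(0)=0$ give $\hat F(w^+)\le\bar U$. If $t>1$, convexity and $\hat f(0)=0$ give $t\hat F(w^+)\le\bar U-50(t-1)^2$. Since $\hat F(w^+)\ge-1$, in this case

$$\hat F(w^+)\le\bar U-50(t-1)^2+(t-1)\le\bar U+\tfrac1{200}.$$

Finally, $\frac1{20}+\frac8{99}+\frac1{200}<\frac17$. ∎

### Proof of Lemma 3.5

**The locator halts within $J$ iterations.** The initial inequality in $P$ gives $U(0)\le1/20$. We follow the value $U(x)$, always using the current model and the current point.

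A model step lowers $U(y)$ by at least $\tau/9$, by Lemma 3.2(3). By Lemma 3.4(1), a descent step reaches a value below $U(y)$ by at least

$$\frac{10^{-5}}{4N}-\frac{901\cdot16\cdot10^{-10}}{2N}\ge\frac{10^{-6}}N\ge\tau.$$

In view of (13), either step lowers $U(x)$ by at least $\tau/20$. A locator step does not increase $U(x)$, and it leaves $U(x)\le U(y)$.

By Lemma 3.4(2), there are at most $23/\tau$ model and descent steps. By Lemma 3.3, there are at most $1/\tau$ locator steps. The loop therefore ends because Algorithm 1 halts.

**Line search.** The bounds on $z$ in Lemma 3.3 and the fixed length of descent steps imply $\|x_u\|\le\sqrt6$ and $\|x_v\|\le T+J$. By Lemma 3.4(1), $\psi'$ has a Lipschitz constant $\Lambda=O(\kappa J^2)$. The bisection interval contains a zero of $\psi'$. After $k$ halvings, its right endpoint thus has value at most $\psi(0)+\Lambda4^{-k}/2$. Hence $O(\log(\Lambda/\tau))=O(\ell)$ trials suffice.

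**Validity of the cuts.** Consider a locator step. Write $G:=\nabla U(y)$, $u^*:=W^Tw^*$, and $u:=W^Tw$. By (14),

$$W\nu-\nabla_v\phi(y)-N\Delta\in\partial\hat g(w).$$

Adding the subgradient inequalities for $\phi$ at $y$ and for $\hat g$ at $w$ gives

$$\begin{aligned}
\hat F^*\ge{}&\phi(y)+\hat g(w)+\nabla_u\phi(y)^T(u^*-y_u)+\nabla_v\phi(y)^T(w-y_v)\\
&+\nu^T(u^*-u)-N\Delta^T(w^*-w).
\end{aligned}\tag{26}$$

No model step was taken, so $\zeta$ satisfies (11). Also $\Psi(y)\le c(y)^T\zeta$ and $\nabla\Psi(y)=C^T\zeta$, whose $u$-component is $\nu$. Hence

$$\hat g(w)\ge\Psi(y)+\nu^T(u-y_u)+\nabla_v\Psi(y)^T(w-y_v)-\tfrac N2\|\Delta\|^2-\tfrac1{20}.$$

Substitute this into (26) and use $w=z_v+\Delta$. With $(a,b)=(G_u,-N\Delta)$, we obtain

$$\begin{aligned}
\hat F^*\ge{}&U(y)-\tfrac1{20}+G^T(z-y)+G_v^T\Delta+\tfrac N2\|\Delta\|^2\\
&+a^T(u^*-z_u)+b^T(w^*-z_v).
\end{aligned}$$

Put $t:=\sqrt N\|\Delta\|$. We have $G^T(z-y)\ge0$ by (13), and $G_v^T\Delta\ge-t/4$ because no descent step was taken. If $U(y)\ge\hat F^*+1/3$, it follows that

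$$a^T(u^*-z_u)+b^T(w^*-z_v)\le-\frac{17}{60}+\frac t4-\frac{t^2}2\le-\frac18-\frac t4.\tag{27}$$

Here $t/4=\gamma\|b\|$. To bound $a$, note that $U(y)-\inf_{\mathcal Z}U\le2$. Applying Lemma 3.4(1) to a step in the $u$-variables gives

$$\|G_u\|^2\le4\cdot901\cdot16\kappa<(241\sqrt\kappa)^2.\tag{28}$$

So $\delta\|a\|<1/8$. Thus (27) implies (18) with $v^*=w^*$.

**Conclusion.** Algorithm 1 halts, so by Lemma 3.3 some locator step has $U(y)<\hat F^*+1/3$. By the monotonicity shown above, the final point satisfies $U(x)<\hat F^*+1/3$. Lemma 3.4(3) then gives $\hat F(w^+)<\hat F^*+1/3+1/7<\hat F^*+1/2$. ∎

### Proof of Theorem 3.6

By Lemma 3.1, with probability at least $1-p$, both (16) and (17) hold in every stage. Lemma 3.5 and the scaling (6) show by induction that the error after $k$ stages is at most $2^{-k}E_0$.

Including the repeated runs, there are at most $2JS$ iterations. By Sections 2.2 and 2.7, the method uses $O(q(N+JS))$ rounds of $O(d)$ communication, $O(\ell JS)$ scalar rounds, and at most $2JS$ proximal operations. It stores $m+O(1)$ vectors and $O(s^2)$ scalars. Substituting (5) gives the first claim. The second follows because $N^{1/m}\le2$ for the stated $m$.

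For the third claim, $F_\mu:=F+\frac\mu2\|\cdot-w^0\|^2$ is $\mu$-strongly convex, so it satisfies (3). Its initial error is at most $E_0$. A proximal operation for the modified regularizer reduces to one for $g$. Finally, an $\epsilon/2$-minimizer $w$ of $F_\mu$ satisfies $F(w)\le F^*+\mu R_0^2/2+\epsilon/2=F^*+\epsilon$. ∎

### Proof of Proposition 3.7

We use the following consequence of [4, Theorem 2.2] and the standard net argument. There is an absolute constant $c_0\ge1$ with the following property. Let $k':=\lceil c_0(k+\ln(1/p'))\rceil$, and let a $k'\times d$ matrix have $k'$-wise independent entries that are uniform on $\pm1/\sqrt{k'}$. Then the matrix satisfies (17) on any fixed subspace of dimension at most $k$ with probability at least $1-p'$. Its entries can be generated from a seed of $O(k'\log(k'd))$ bits.

**Replacing $\Xi$.** Let $\Xi^T$ be such a matrix with $k=N$ and $p'=p/2$. If $k'\ge d$, use $\Xi=I$ instead. With probability at least $1-p/2$, in the notation of Lemma 3.1, the least singular value of $\Xi_1^T$ is at least $1/2$. Also $\|\Xi_2\|\le\sqrt d$. Since $2\sqrt d\le2^q$, the proof of (16) applies. We run the method with $\min\{k',d\}$ in place of $N$, and adjust $\kappa$ and $m$ accordingly.

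**Rounding.** We make two changes to the algorithm.

1. The locator rounds $z_u$ to a fixed grid, with error at most $\delta/2$. This uses at most $\delta\|a\|/2$ of the slack in (18), and (20) needs only the other half.
2. In (14), we round $\nu$ to a fixed grid, with error at most $1/(1000T)$. Since $\|u^*-u\|\le1+T+\|\Delta\|$, this adds at most $0.002+0.001t$ to the middle expression in (27). The last inequality in (27) remains true, because $t^2/2-0.501t+0.156>0$ for all $t$.

Thus Lemma 3.5 still holds. Under (16) and (17), the bound (28) and Lemma 3.4(3) also give $\|\nu\|\le260\sqrt\kappa$. We abort a stage if this bound or the $O(\ell)$ bound on line search trials is exceeded. No abort occurs when (16) and (17) hold.

**Replacing $\Pi$.** For each iteration, record the rounded $z_u$ and $\nu$, the line search step, and the outcomes of all tests. This record has $O(N\ell)$ bits per iteration. Given $W$ and the starting point of the stage, it determines every $\Delta$ without reference to $\Pi$. So $V$ belongs to a family of $\exp(O(JN\ell))$ subspaces that is fixed before $\Pi$ is drawn, and each has dimension at most $J$.

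By a union bound, a sign matrix with $s=O(JN\ell+\log(2S/p))$ rows satisfies (17) on all of them with probability at least $1-p/(2S)$. The seeds and the small programs then occupy $\tilde O(s^2)=\tilde O(N^4)$ scalars. The other costs do not depend on $s$. ∎

### Proof of Proposition 3.8

Put $\mu:=\epsilon/R_0^2$ and $N:=N(\mu)$. We may assume $N>360$. Let $k:=\lfloor(N-1)/10\rfloor$ and $\lambda:=100\mu k^2$. Minimality in (4) gives $\lambda_k\ge\lambda_N>\mu(N-1)^2\ge\lambda$.

**The hard instances.** Use coordinates in an eigenbasis of $A$. For $i\le k$, draw independent uniform signs $\chi_i$ and independent offsets $\xi_i$ uniform on $[0,\epsilon]$. With $G:=3\epsilon\sqrt k/R_0$, define

$$a_i(w):=3\epsilon-G\chi_iw_i-\xi_i,\qquad h(w):=\max\{0,a_1(w),\dots,a_k(w)\},$$

$$\tilde f(w):=\min_v\ h(v)+\tfrac\lambda2\|v-w\|^2.$$

This function is convex and $\lambda$-smooth, and it depends only on $w_1,\dots,w_k$. These coordinates are a linear function of $X^Tw$ of norm $\sqrt{L/\lambda_k}$. Hence $\tilde f(w)=f(X^Tw)$ for a convex $f$ with an $L$-Lipschitz gradient.

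The minimum value is zero. It is attained at $w_i=\chi_iR_0/\sqrt k$ for $i\le k$, with the other coordinates zero. Also $G^2/\lambda=0.09\epsilon/k$ and $\tilde f\ge h-G^2/(2\lambda)$. An $\epsilon$-accurate point must therefore have $\chi_iw_i>0$ for every $i\le k$.

The minimizer defining $\tilde f(w)$ lies within distance $G/\lambda$ of $w$. Put $\eta:=\epsilon/(5k)>2G^2/\lambda$. Pieces with $a_i(w)<h(w)-\eta$ are inactive throughout that ball, so they affect neither $\tilde f(w)$ nor $\nabla\tilde f(w)$.

**A stronger oracle.** To *open* an index is to reveal $(\chi_i,\xi_i)$. At a query $w$, put $Y_i:=3\epsilon+G|w_i|-\xi_i$. Then $a_i(w)\le Y_i$, with equality when $\chi_iw_i\le0$. The oracle proceeds in two phases.

1. It opens the unopened indices in decreasing order of $Y_i$, until one has $\chi_iw_i\le0$ or none remain.
2. If it stopped at an index with value $Y$, it also opens all remaining indices with $Y_i\ge Y-\eta$.

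Every index still unopened has $a_i(w)<h(w)-\eta$. So the opened indices determine the true answer.

**Counting.** Call $i$ *low* if $\xi_i\le\epsilon/2$. Conditional on everything revealed so far, the unopened signs are independent and uniform, and they are independent of the offsets. Phase 1 therefore opens at most two indices in expectation.

The only information about an unopened offset is a lower bound, so it is uniform on an interval $(t_i,\epsilon]$. Phase 2 opens it only if $\xi_i\le t_i+\eta$, where $t_i$ is the bound after phase 1. The probability that $i$ is low and is opened in this phase is thus at most $2\eta/\epsilon=2/(5k)$. Each query therefore opens at most three low indices in expectation.

Treat the output as one more query. If the output is $\epsilon$-accurate, phase 1 opens every remaining index. Each index is low with probability $1/2$, and the method succeeds with probability at least $2/3$. So the expected number of opened low indices is at least $k/6$. Hence $3(M+1)\ge k/6$, which gives $M\ge N/180-2$. ∎
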